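# Learning to Switch Among Agents That Often Agree: Minimax Regret in 2-Layer Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn which of $D$ agents should control a system with $S$ states, over $T$ steps divided into episodes of length $L$. The best general-purpose regret bounds have leading term $\sqrt{LSDT}$, even if the agents behave identically almost everywhere. Suppose that the agents' policies differ in only $m$ states and that a switch costs at most $\lambda$. We give an algorithm that knows neither these states nor $m$ and, after a polynomial burn-in, has regret

$$\tilde O\Big(\sqrt{LT\min\{SD,\ \sqrt{mSD^3},\ m^{3/2}D^2\}}+\lambda\sqrt{ST}\Big).$$

We prove a matching lower bound, up to logarithmic factors, when there are at least as many actions as agents. For two agents and free switching, the minimax rate is $\min\{(mS)^{1/4},m^{3/4}\}\sqrt{LT}$.

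## 1 Introduction

A system shared by several agents, such as a driver and an autopilot, needs a rule that decides who is in control. Balazadeh et al. (2022) modeled the task of learning this rule as a 2-layer Markov decision process (MDP). With $A$ actions, their Theorem 2 bounds the regret of their algorithm, UCRL2-MC, by

$$\tilde O\big(L\sqrt{ASDT}+LS\sqrt{AT}\big).\tag{1}$$

General-purpose algorithms can do better. When switching is free, treating the agents as actions gives the leading term $\tilde O(\sqrt{LSDT})$, which is optimal in the worst case.

That worst case needs agents that differ in many states. However, a default controller and variants that override it in a few situations agree almost everywhere. We call a state *contested* if two agents have different policies there, and we ask how the regret depends on the number $m$ of contested states. Three difficulties arise:

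— *Hidden disagreements.* Differences that are too small to detect in any single state can together change the optimal policy.

— *Accumulated uncertainty.* Optimistic algorithms add a bonus in every state, contested or not. The sum of these bonuses produces the factor $\sqrt S$.

— *Costly comparisons.* With control and switching costs, trying another agent causes regret even where the agents agree.

Our algorithm pools the agents' data and then tests whether the pooling was harmful, examining many states together. Testing is cheaper than estimating, which explains both the improvement and the exponent $3/4$. A lower bound shows that the testing cost is unavoidable.

The result is statistical. The burn-in is a polynomial of large degree that we have not optimized, and we do not claim computational efficiency. The agreement that we exploit is exact.

## 2 Related work

For time-homogeneous tabular MDPs, the optimal leading term was obtained by Azar et al. (2017) and refined by Zanette and Brunskill (2019), Zhang et al. (2021) and Zhou et al. (2026). For time-inhomogeneous MDPs, Zhang et al. (2024) removed the burn-in and Zamir et al. (2026) removed the logarithmic factors. None of these bounds is expressed through the number of states where the decision matters.

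Other work exploits a given factorization (Tian et al., 2020), given causal information (Lu et al., 2021), known expert policies (Eldowa et al., 2024) or exogenous state components (Maran et al., 2026). Asadi et al. (2019) pool data over equivalent state-action pairs. The lazy-MDPs of Jacq et al. (2022) share our motivation that few states are critical. To our knowledge, the minimax regret with an unknown small set of contested states had not been determined.

We borrow several tools:

- Planning experiments in an estimated model appears in Zhang et al. (2022). Gap-weighted designs and the Hellinger change of measure appear in Foster et al. (2021).
- Learning on a mixture and retiring the components that pass a test is the scheme of Blum et al. (2017).
- Our random sample sizes are the precision sampling of Andoni et al. (2011).
- That a squared error can be estimated faster than the underlying parameter was used by Robins and van der Vaart (2006) and, in bandits, by Foster et al. (2019) and Kong et al. (2020).
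- Our lower bound uses the uniformity-testing construction of Paninski (2008).

## 3 Contested States in a 2-Layer MDP

We use the model of Balazadeh et al. (2022), with $S$ states, $A$ actions and $D\ge2$ agents. Each of $K$ episodes starts from $(s_1,d_0)$ and lasts $L$ steps, and $T=KL$. At step $t$, a deterministic switching policy selects the agent $d_t=\pi_t(s_t,d_{t-1})$. This agent draws $a_t\sim p_{d_t}(\cdot|s_t)$, and the environment draws $s_{t+1}\sim p(\cdot|s_t,a_t)$. The step costs

$$c_e(s_t,a_t)+c_c(d_t)+c_x(d_t,d_{t-1}).$$

The three cost functions are known and take values in $[0,1]$. The distributions $p_d$ and $p$ are unknown. Let $J(\pi)$ be the expected cost of an episode, and set

$$\Delta(\pi)=J(\pi)-\min_{\pi'}J(\pi'),\qquad R(T)=\sum_{k=1}^K\Delta(\pi^k),$$

where $\pi^k$ is the policy used in episode $k$.

A state $s$ is *contested* if $p_d(\cdot|s)$ depends on $d$. Let $m$ be the number of contested states, or $1$ if there are none. Define

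$$\lambda=\max_{d,d'}c_x(d,d'),\qquad \Gamma(m)=\min\{SD,\ \sqrt{mSD^3},\ m^{3/2}D^2\}.$$

We call $i=(s,d)$ a *pair*, write $s_i$ for its state, and put $i_t=(s_t,d_t)$. After each step the learner draws a bit $c$ with mean $c_e(s_t,a_t)$ and records the *outcome* $(c,s_{t+1})$. Let $P_i$ be the law of the outcome at pair $i$. These laws determine $J$. At an uncontested state, $P_{s,d}$ does not depend on $d$.

## 4 Learning to Switch by Pooling and Testing

**Conventions.** Let $\iota=\lceil C_0\log(2SDLK/\delta)\rceil$ and $\epsilon=K^{-1/2}$. Let $\mathsf p$ be the least power of two with $\mathsf p\ge SDL\iota$. We write $a\lesssim b$ for $a\le\iota^{O(1)}b$, and $\mathrm{poly}$ for $\mathsf p^{O(1)}$. "With high probability" (w.h.p.) means with failure probability $(SDLK\iota)^{O(1)}e^{-\Omega(\iota)}$.

The constants $C_0,\dots,C_4$ are sufficiently large absolute integers, chosen in that order. The algorithm is designed for $K\ge\mathsf p^{C_4}$, which makes each quantity of the form $\mathrm{poly}\cdot\sqrt\epsilon$ below as small as needed.

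**The simulator.** The algorithm begins with a warm-up. Before episode $k$, let $n_k(i)$ be one plus the number of visits to $i$, and let $\bar P^k_i$ be the empirical outcome law (arbitrary if there are no visits). Let $\bar J_k(\pi)$ and $\bar z_k(\pi)$ be the expectations under $\bar P^k$ of the total cost and of $\sum_t1/n_k(i_t)$. Set

$$\Lambda_0=36L^3S\iota,\qquad \beta=\frac{\sqrt K}{10\Lambda_0^2SDL\iota},\qquad \pi^k\in\arg\min_\pi\{\bar J_k(\pi)-2\beta\bar z_k(\pi)\}.$$

If $\bar z_k(\pi^k)>\beta^{-2}$, play $\pi^k$. Otherwise end the warm-up and build a *simulator* $\hat P$, as follows.

Write $H^2(P,P')=\sum_o(\sqrt{P(o)}-\sqrt{P'(o)})^2$. At state $s$, consider the $D$ balls $\{P':H^2(P',\bar P^k_{s,d})\le S\iota/n_k(s,d)\}$. If they have a common point, use one such point $\hat P_s$ for all agents. Otherwise keep the empirical laws and *mark* $s$. Mark $s_1$ in any case. A pair is marked if its state is.

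Hats on $J$ and $\mathbb E$ refer to the simulator. Let $\hat q_t^\pi(i)$ be the simulated probability of $i_t=i$, and let $\hat q^\pi=\sum_t\hat q^\pi_t$.

**What remains to be estimated.** Let $V_n(s,d)$ be the simulator's optimal $n$-step cost from state $s$ with previous agent $d$. For $i=(s,d)$, define

$$f_{t,d}(c,s')=c+V_{L-t}(s',d),\qquad\theta_t(i)=(P_i-\hat P_i)f_{t,d}.$$

Lemma 7 shows that $J$ is close to

$$\tilde J(\pi)=\hat J(\pi)+\hat{\mathbb E}^\pi\sum_t\theta_t(i_t).\tag{2}$$

To treat all $t$ together, let $\Phi_d(c,s')$ be the vector whose coordinates are $c$ and the dyadic increments

$$V_{(a+1)2^j}(s',d)-V_{a2^j}(s',d),\qquad a,j\ge0,\quad(a+1)2^j\le L.$$

The binary expansion of $L-t$ gives $f_{t,d}=\langle\psi_t,\Phi_d\rangle$ for a $0/1$ vector $\psi_t$ with $\|\psi_t\|^2\le\iota$. Put

$$\sigma_i^2=L+\hat P_i\|\Phi_{d_0}-\hat P_i\Phi_{d_0}\|^2.$$

At an unmarked state $s$ this does not depend on the agent, and we write $\sigma_s^2$.

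**Segments.** Between marked states, the simulated state process does not depend on the agents. Each marked pair $b$ therefore starts an uncontrolled *segment*, which we also call $b$. For unmarked $s$, let $\phi_{b,h}(s)$ be the probability that the $h$ states following $b$ are all unmarked and the last is $s$. Then

$$\sum_d\hat q^\pi(s,d)=\sum_{b,t}\hat q_t^\pi(b)\sum_{h=1}^{L-t}\phi_{b,h}(s).\tag{3}$$

Set $\phi_b=\sum_{h=1}^L\phi_{b,h}$ and $v_b=\sum_s\phi_b(s)\sigma_s^2$. Segments with $v_b=0$ are empty and are ignored. For the others, $\nu_b(s)=\phi_b(s)\sigma_s^2/v_b$ is a probability vector.

**Buying samples.** A function $g$ on policies is *admissible* if $\epsilon\le g\le4L$ and $\Delta\le\mathrm{poly}\cdot g$. It serves as an estimate of the regret per episode. Given $g$, write

$$x_t^\pi=\hat q_t^\pi/g(\pi),\qquad x^\pi=\sum_tx^\pi_t,\qquad x^\pi(s)=\sum_dx^\pi(s,d).$$

A pair is *usable* if $\max_\pi x^\pi(i)\ge\mathsf p^{-3}$. An unmarked state is *live* if $\bar x(s):=\max_\pi x^\pi(s)\ge\mathsf p^{-1}$.

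A vector $n$ of sample sizes on usable pairs has *price* at most $Y$ if $n\le\sum_\pi Y_\pi x^\pi$ for some $Y_\pi\ge0$ with $\sum_\pi Y_\pi\le Y$. Lemma 9 gives a list of episodes that collects these samples. A *batch of size $n$* consists of $\lceil n\rceil+L$ fresh outcomes.

**The routine Evaluate$(g,\mu,W)$.** Here $\mu$ is a guess for $m$, at least the number of marked states, and $W$ is a budget. Put $B=\mu D$ and $\rho=W/(DB)$. If $B\ge S$, treat every state as marked.

First consider the set $I_0$ of usable marked pairs. Choose $X_0\in\operatorname{conv}\{x^\pi\}$ maximizing $\sum_{i\in I_0}\log X_0(i)$. For $i\in I_0$, take a batch of size $WX_0(i)$, and define $\hat\theta_t(i)$ by replacing $P_i$ with its empirical law. On the other marked pairs set $\hat\theta_t=0$.

The unmarked states are handled in rounds. Initially the set $\mathcal C$ of *active* segments contains all segments, so $|\mathcal C|\le B$. A round has five steps.

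1. *Pool.* Let $\omega(s)$ be the least power of two that is at least $\frac B{|\mathcal C|}\sum_{b\in\mathcal C}\nu_b(s)+\frac BS$. Thus $\sum_s\omega(s)\le4B$, and $\nu_b\le\omega$ for active $b$. By Lemma 10, choose $X\in\operatorname{conv}\{x^\pi\}$ with
$$\sum_{s\text{ live}}\frac{\omega(s)x^\pi(s)}{X(s)}\le8B\ \text{ for all }\pi,\qquad X(s)\ge\frac{\bar x(s)}{8B\iota}\ \text{ for live }s.\tag{4}$$
A *pooled batch* at a live state $s$ is a union of batches of size $WX(s,d)$ over the usable pairs $(s,d)$. Take three. Let $N_s$ be the number of outcomes in each, $\tilde P_s$ the empirical law of the first, and $P_s^0=\mathbb E\tilde P_s$. The *offset* of a pair is $u_{s,d}=(P_{s,d}-P_s^0)\Phi_d$. It vanishes at uncontested states.

2. *Form blocks.* A *type* is a triple $\gamma=(\zeta,\xi,\ell)$ of powers of two, where $\zeta$ is a value of $\omega$, $\mathsf p^{-3}\le\xi\le L/\epsilon$ and $1\le\ell\le S$. There are at most $\iota^3$ types. A set of pairs is *$\xi$-feasible* if its states are distinct and some policy has $x^\pi\ge\xi$ on all of it. Let $\mathcal S_\gamma$ consist of the live states with $\omega(s)=\zeta$ and $X(s)\ge\zeta\xi\ell/(8B)$. Choose a maximal family of disjoint $\xi$-feasible sets of size $\ell$ over $\mathcal S_\gamma$. Call them *blocks*, and let $I_\gamma$ be their union. Set
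$$n_\gamma=\rho\zeta\xi\ell,\quad\kappa_\gamma=\min\{\ell,\max\{1,1/\zeta\}\},\quad w_\gamma=\frac{\xi\ell}{\sqrt{\kappa_\gamma}},\quad Q_\gamma=\frac D{\min\{1,\ell\zeta\}}.$$
Distribute the blocks among $Q_\gamma$ *bins* $I_{\gamma,j}$ as in Lemma 11.

3. *Learn.* For $i=(s,d)\in\bigcup_\gamma I_\gamma$, take a batch of size $n_i=\max\{n_\gamma:i\in I_\gamma\}$. Let $\tilde u_i$ be its average of $\Phi_d$, minus $\tilde P_s\Phi_d$. Put $\hat u_i=\tilde u_i$ if $\|\tilde u_i\|>\iota^{C_1}\sigma_s/\sqrt{n_i}$. In all other cases put $\hat u_i=0$. The estimate of this round is
$$\hat\theta_t(s,d)=(\tilde P_s-\hat P_s)f_{t,d}+\langle\psi_t,\hat u_{s,d}\rangle$$
at live states, and $0$ at the other unmarked states.

4. *Test.* Each bin has a multiplier $M_{\gamma,j}=\min\{Q_\gamma,1/U_{\gamma,j}\}$, where the $U_{\gamma,j}$ are independent and uniform on $(0,1)$. For $i=(s,d)\in I_{\gamma,j}$, take two batches of size $M_{\gamma,j}n_\gamma$. From their averages of $\Phi_d$, subtract those of the second and third pooled batches, respectively. This gives independent unbiased estimates $u_i',u_i''$ of $u_i$. Compute
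$$\hat F_{b,\gamma,j}=w_\gamma\sum_{i\in I_{\gamma,j}}\frac{\nu_b(s_i)}{\sigma_i^2}\langle u_i'-\hat u_i,\ u_i''-\hat u_i\rangle.$$

5. *Retire.* Remove $b$ from $\mathcal C$ if $M_{\gamma,j}\hat F_{b,\gamma,j}\le2\tau$ for all $\gamma,j$, where $\tau=\iota^{C_2}/\rho$.

The multipliers are drawn before any sampling. The round is skipped if $\sum_{\gamma,j}M_{\gamma,j}\rho\zeta|I_{\gamma,j}|>32\iota^4W$. Otherwise all its batches are bought together.

If active segments remain after $\iota$ rounds, the routine *fails*. Otherwise it returns the function $\check J$ obtained from (2) by replacing $\theta$ with $\hat\theta$ and clipping to $[0,3L]$. At an unmarked state, it uses the estimate from the round in which the current segment retired.

The key guarantee is the following (proven in Appendix A).

**Theorem 1.** *Suppose that the simulator satisfies the conclusions of Lemma 6, $g$ is admissible and $W\ge\sqrt K$. Define*

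$$\Psi_\mu=\begin{cases}L^2DB\sqrt{\min\{m,S/B\}}+\lambda^2SL,&B<S,\\ L^2SD,&B\ge S.\end{cases}$$

*Then w.h.p. Evaluate$(g,\mu,W)$ has the following properties.*

*(a) The sum of $g$ over the episodes it plays is $\lesssim W$.*

*(b) It does not fail if $\mu\ge m$.*

*(c) If it does not fail, then for every $\pi$,*

$$|\check J(\pi)-J(\pi)|\le\frac{\Delta(\pi)+\epsilon+g(\pi)}{100}+\iota^{O(1)}\sqrt{\frac{g(\pi)\Psi_\mu}{W}}.$$

Part (c) holds even if the guess $\mu$ is too small. This is what allows adaptation to $m$.

> **Algorithm 1 (Pool-and-Test).** Stop whenever $K$ episodes have been played.
>
> 1. Run the warm-up. Let $\mu$ be the number of marked states, and let $\Lambda=\mathsf p^{C_3}$.
> 2. Set $W_\mu=\sqrt{K(L^2\Gamma(\mu)+\lambda^2SL)}$ and $J_0=\hat J$.
> 3. For $j=0,\dots,\log_2\Lambda-1$, put $\epsilon_j=2^{-j}\Lambda\epsilon$ and $g_j=J_j-\min J_j+\epsilon_j$, and let $J_{j+1}=\text{Evaluate}(g_j,\mu,W_\mu)$. If a call fails, double $\mu$ and return to line 2.
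> 4. Play a minimizer of the last estimate in all remaining episodes.

If $K<\mathsf p^{C_4}$, any algorithm may be used instead. Our main result is the following regret bound (proven in Appendix A).

**Theorem 2.** *In every 2-layer MDP, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$R(T)\le\iota^{C}\Big(\sqrt{LT\,\Gamma(m)}+\lambda\sqrt{ST}\Big)+(SDL\iota)^C,$$

*where $C$ is an absolute constant.*

Up to logarithmic factors, the leading term is at most

$$\sqrt{LSDT}\,\Big(\min\{1,(mD/S)^{1/4}\}+\lambda/\sqrt{LD}\Big).$$

It therefore improves (1) by a factor of at least $\sqrt{LA}$ on every instance. It improves on the general-purpose rate by a polynomial factor when $mD\ll S$ and $\lambda^2\ll LD$. With free switching it is $\tilde O(m^{3/4}D\sqrt{LT})$, which has no polynomial dependence on $S$.

Both leading terms are necessary (proven in Appendix A).

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $16\le m\le S$, $A\ge D\ge2$, $L\ge4\log_2m$, $0<\lambda\le1$ and $K\ge(SDL/\lambda)^C$. There are a known environment, known costs with $c_x\le\lambda$, and a distribution over teams with at most $m$ contested states, under which every algorithm has*

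$$\mathbb ER(T)\ge c\Big(\sqrt{LT\,\Gamma(m)}+\lambda\sqrt{ST}\Big).$$

*For $D\le3$ and $K\ge(SDL)^C$, the first term is also a lower bound when $c_c=c_x=0$.*

**Remarks.** Taking $\delta=1/T$ in Theorem 2 gives a bound in expectation, so the two theorems determine the minimax rate in the range of Theorem 3. Restarting with doubled values of $K$ removes the need to know $K$.

## 5 Learning to Switch in Several Teams

Balazadeh et al. (2022) also consider $N$ teams that share an environment, each playing $K$ episodes. They bound the total regret $R(T,N)$ by $\tilde O(NL\sqrt{ASDT}+LS\sqrt{ANT})$. Our results give the minimax rate in this setting too.

**Corollary 4.** *If each team has at most $m$ contested states, then separate copies of Algorithm 1 achieve, with probability at least $1-\delta$,*

$$R(T,N)=\tilde O\Big(N\sqrt{LT\,\Gamma(m)}+N\lambda\sqrt{ST}+N(SDL)^C\Big).$$

*Under the conditions of Theorem 3, the first two terms are optimal up to logarithmic factors.*

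For the upper bound, run each copy with confidence $\delta/N$. For the lower bound, draw the teams independently from the distribution in Theorem 3. A learner for one team can simulate all the others, so that theorem applies to each team.

## 6 Conclusions and Future Work

We have determined how the minimax regret of learning to switch depends on the number of contested states. Finding these states is neither free nor necessary: the rate is set by the cost of testing whether they matter.

It remains open to attain this rate efficiently and with a short burn-in, to handle approximate agreement, and to find the exact dependence on $D$ when $A\ll D$ or $\lambda=0$.

## A Proofs

Write $[Z]_p=(\mathbb E\|Z\|^p)^{1/p}$. By Markov's inequality, $\|Z\|\le e[Z]_\iota$ w.h.p. We use two moment inequalities for independent centered variables and $p\ge2$. The first is for real variables (Rio, 2009), and the second is for Euclidean vectors of norm at most $a$ (Pinelis, 1994):

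$$\Big[\sum_jZ_j\Big]_p^2\le p\sum_j[Z_j]_p^2,\qquad \Big[\sum_jZ_j\Big]_p\le O(p)\Big(a+\Big(\sum_j\mathbb E\|Z_j\|^2\Big)^{1/2}\Big).\tag{5}$$

### A.1 Proof of Theorem 1

For each purchase, attach to every pair a fresh i.i.d. sequence of outcomes, read in order as the pair is visited. Batches are predetermined disjoint portions of these sequences, with the pooled and learning batches first. Thus the batches are independent given the multipliers, and the pooled and learning batches are independent of the multipliers. By Lemma 9, all requested portions are read w.h.p.

— *The price of the samples.*

The marked pairs have price at most $W$, and the pooled batches of a round have price at most $3W$. Taking $n_\gamma$ samples from every pair of a block has price at most $n_\gamma/\xi=\rho\zeta\ell$. At most $4B/\zeta$ states have $\omega=\zeta$, so summing over the blocks of one type gives

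$$\rho\zeta|I_\gamma|\le4DB\rho=4W.$$

The learning batches therefore have price $\lesssim W$. The skipping rule gives the same bound for the test batches. Lemma 9 proves (a). Also, $\mathbb EM_{\gamma,j}=1+\ln Q_\gamma\le\iota$, so a round is skipped with probability at most $1/8$.

— *The accuracy of the test.*

Fix a round. Put $e_i=u_i-\hat u_i$ and

$$F_{b,\gamma,j}=w_\gamma\sum_{i\in I_{\gamma,j}}\nu_b(s_i)\frac{\|e_i\|^2}{\sigma_i^2},\qquad F_{b,\gamma}=\sum_jF_{b,\gamma,j}.$$

By Lemmas 9(b) and 11(b), w.h.p. every $\|\tilde u_i-u_i\|$ is below the threshold in step 3. Hence

$$e_i=0\ \text{ at uncontested states},\qquad\|e_i\|^2\lesssim\sigma_i^2/n_\gamma\ \text{ for }i\in I_\gamma.\tag{6}$$

Condition on the multipliers, the learning batches and the first pooled batches. Fix an active $b$ and a bin, and drop the subscripts $b,\gamma,j$. Since $M\le Q$, Lemmas 9(b) and 11(b) bound $[u_i'-u_i]_\iota$ and $[u_i''-u_i]_\iota$ by $\lesssim\sigma_i/\sqrt{Mn}$. The variable

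$$Z_i=\langle u_i'-\hat u_i,\ u_i''-\hat u_i\rangle-\|e_i\|^2$$

is centered, and expanding the product gives

$$[Z_i]_\iota\lesssim\frac{\|e_i\|\sigma_i}{\sqrt{Mn}}+\frac{\sigma_i^2}{Mn}.$$

Variables at different states are independent, and each state occurs at most $\iota$ times in the bin. By (5),

$$[\hat F-F]_\iota^2\lesssim\frac{w^2}{Mn}\sum_i\nu_b(s_i)^2\frac{\|e_i\|^2}{\sigma_i^2}+\frac{w^2}{M^2n^2}\sum_i\nu_b(s_i)^2\lesssim\frac F{M\rho}+\frac1{M^2\rho^2}.$$

The last step uses $w/n=1/(\rho\zeta\sqrt\kappa)$, $\nu_b(s_i)\le\zeta$, and $\sum_i\nu_b(s_i)\le\iota\kappa\zeta$ from Lemma 11(c). For large $C_2$ it follows that, w.h.p.,

$$|\hat F-F|\le F/2+\tau/M\tag{7}$$

for all active segments and all bins.

— *Segments retire when $\mu\ge m$.*

By (7), a segment that fails the test has $MF>2\tau/3$ in some bin. Given the values $F$, this has probability at most $\frac3{2\tau}\sum_\gamma F_{b,\gamma}$.

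At most $mD\le B$ pairs have $e_i\ne0$, and $\sum_{b\in\mathcal C}\nu_b(s)\le|\mathcal C|\omega(s)/B$. Thus (6) gives

$$\sum_{b\in\mathcal C}\sum_\gamma F_{b,\gamma}\lesssim\sum_\gamma B\cdot\frac{|\mathcal C|\zeta}B\cdot\frac{w_\gamma}{n_\gamma}\lesssim\frac{|\mathcal C|}\rho.$$

For large $C_2$ this is at most $|\mathcal C|\tau/4$. Let $a_r$ be the number of active segments in round $r$, reset to zero once one of the high-probability events has failed. Including skipped rounds, $\mathbb Ea_{r+1}\le(\frac38+\frac18)\mathbb Ea_r$. After $\iota$ rounds the expectation is at most $B2^{-\iota}$. This proves (b).

— *Retired segments have small residuals, for every $\mu$.*

If $b$ retires, (7) gives $M_{\gamma,j}F_{b,\gamma,j}\le6\tau$ in every bin. Given the values $F$, a bin with $F_{b,\gamma,j}>6\tau/Q_\gamma$ violates this inequality with probability $\min\{1,F_{b,\gamma,j}/(6\tau)\}$, independently of the other bins. The remaining bins contribute at most $6\tau$ to $F_{b,\gamma}$. So the probability of no violation in type $\gamma$ is at most $\exp(1-F_{b,\gamma}/(6\tau))$. Hence, w.h.p., every retiring segment satisfies

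$$F_{b,\gamma}\le6\tau(\iota+1)\lesssim1/\rho\quad\text{for all }\gamma.\tag{8}$$

— *The evaluation error.*

None of the events used in this proof depends on a policy. Fix $\pi$, and write $g=g(\pi)$ and $x=x^\pi$. We bound $|\check J-\tilde J|/g$ before clipping. By Lemma 8,

$$\sum_ix(i)\sigma_i^2\lesssim L^2/g,\qquad\sum_bx(b)v_b\lesssim L^2/g.\tag{9}$$

By Lemma 10(a), $\sum_{I_0}x(i)/X_0(i)\le|I_0|$. Lemma 9(b) and Cauchy–Schwarz show that the usable marked pairs contribute

$$\lesssim\sum_{i\in I_0}\frac{x(i)\sigma_i}{\sqrt{WX_0(i)}}\lesssim\sqrt{\frac{L^2|I_0|}{gW}}\le\sqrt{\frac{\Psi_\mu}{gW}}.$$

Since $|\theta_t|\le3L$, the other marked pairs and the unmarked states that are not live contribute at most $3L(SD\mathsf p^{-3}+S\mathsf p^{-1})\le1/200$.

Now fix a round and consider the segments that retire in it. At a live state,

$$\hat\theta_t(s,d)-\theta_t(s,d)=(\tilde P_s-P_s^0)f_{t,d_0}+(\tilde P_s-P_s^0)(f_{t,d}-f_{t,d_0})-\langle\psi_t,e_{s,d}\rangle.\tag{10}$$

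Sums over $s$ below run over live states. By (4) and Lemma 11(b),

$$\sum_s\omega(s)x(s)/N_s\le16B/W.\tag{11}$$

*First term of (10).* This term does not depend on the agent. Its contribution is $\sum_{b,t}x_t(b)\Xi_{b,t}$, summed over the retiring segments, where

$$\Xi_{b,t}=\sum_s\sum_{h\le L-t}\phi_{b,h}(s)(\tilde P_s-P_s^0)f_{t+h,d_0}.$$

Put $\phi_b^t=\sum_{h\le L-t}\phi_{b,h}$. The summands for different $s$ are independent and centered. By (5) and Lemma 9(b), w.h.p. for all active $b$ and all $t$,

$$\Xi_{b,t}^2\lesssim\sum_s\frac{\phi_b^t(s)^2\sigma_s^2}{N_s}\le v_b\sum_s\frac{\phi_b^t(s)\omega(s)}{N_s}.$$

Cauchy–Schwarz, (3), (9) and (11) bound the contribution by

$$\lesssim\Big(\sum_bx(b)v_b\Big)^{1/2}\Big(\sum_s\frac{\omega(s)x(s)}{N_s}\Big)^{1/2}\lesssim\sqrt{\frac{L^2B}{gW}}.$$

*Second term.* We have $|f_{t,d}-f_{t,d_0}|\le\lambda$. By Hoeffding's inequality, w.h.p. this term is $\lesssim\lambda/\sqrt{N_s}$ for all $s,t,d$. Using $\sum_sx(s)\le L/g$, $\omega\ge B/S$ and (11), its contribution is

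$$\lesssim\lambda\sum_s\frac{x(s)}{\sqrt{N_s}}\lesssim\lambda\sqrt{\frac{LS}{gW}}.$$

*Third term.* Let $y(i)\le x(i)$ be the part of $x(i)$ that comes from the retiring segments. Then

$$y(s):=\sum_dy(s,d)\le\sum_{b\text{ retiring}}x(b)v_b\nu_b(s)/\sigma_s^2.\tag{12}$$

Both $\langle\psi_t,u_i\rangle$ and $\langle\psi_t,\hat u_i\rangle$ lie in $[-3L,3L]$. So pairs with $y(i)<\mathsf p^{-3}$ contribute at most $6LSD\iota\mathsf p^{-3}\le1/200$ over all rounds. By (6), uncontested states contribute nothing.

Fix $\zeta$ and $\xi$. Let $E$ be the set of pairs at live contested states with $\omega(s_i)=\zeta$ and $\xi\le y(i)<2\xi$. Any subset of $E$ with distinct states is $\xi$-feasible. Assign $i\in E$ to $E_\ell$, where $\ell\le m$ is the largest power of two with $i\in I_{(\zeta,\xi,\ell)}$. Such an $\ell$ exists by Lemma 11(a) with $\ell=1$.

The set $E_\ell$ involves at most $4\ell$ states. If $2\ell>m$, this is immediate. Otherwise, choose one pair of $E_\ell$ at each of its states. The chosen set is $\xi$-feasible and avoids $I_{(\zeta,\xi,2\ell)}$, so Lemma 11(a) applies.

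Let $\gamma=(\zeta,\xi,\ell)$. Apply Cauchy–Schwarz over agents and then over states:

$$\begin{aligned}\sum_{i\in E_\ell}y(i)\|e_i\|&\le\sum_s\Big(2\xi y(s)\sum_{d:(s,d)\in E_\ell}\|e_{s,d}\|^2\Big)^{1/2}\le\Big(8\ell\xi\sum_{i\in I_\gamma}y(s_i)\|e_i\|^2\Big)^{1/2}\\&\overset{(i)}{\le}\Big(8\sqrt{\kappa_\gamma}\sum_{b\text{ retiring}}x(b)v_bF_{b,\gamma}\Big)^{1/2}\overset{(ii)}{\lesssim}\Big(\frac{L^2DB\sqrt{\min\{m,S/B\}}}{gW}\Big)^{1/2}.\end{aligned}$$

Here (i) uses (12) and $\ell\xi=w_\gamma\sqrt{\kappa_\gamma}$. Step (ii) uses (8), (9) and $\kappa_\gamma\le\min\{m,S/B\}$.

Recall that $\|\psi_t\|^2\le\iota$, and sum over the at most $\iota^3$ types and $\iota$ rounds. This gives

$$|\check J-\tilde J|\le g/100+\iota^{O(1)}\sqrt{g\Psi_\mu/W}.$$

Lemma 7 proves (c), since clipping cannot increase the distance to $J$. ∎

### A.2 Proof of Theorem 2

If $K<\mathsf p^{C_4}$, the trivial bound $3LK$ is covered by the additive term. Otherwise, the warm-up has regret at most $\sqrt K$ by Lemma 6. Suppose that it ends before the episodes run out. For the analysis, let lines 2 and 3 run to completion, and count only the first $K$ episodes.

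— *The estimates remain accurate.*

Fix $\mu$. Choose $\eta_\mu=\iota^{O(1)}\Psi_\mu/W_\mu$ so that the last term in Theorem 1(c) is at most $g/100+\eta_\mu/2$. We claim that, until a call fails,

$$|J_j-J|\le\Delta/4+\epsilon_j+\eta_\mu.\tag{13}$$

For $j=0$ this follows from Lemma 7 when $C_3$ is large. If it holds for $j$, then $|\min J_j-\min J|\le\epsilon_j+\eta_\mu$. Consequently,

$$\Delta\le3(g_j+\eta_\mu),\qquad g_j\le\tfrac54\Delta+3\epsilon_j+2\eta_\mu.\tag{14}$$

Since $\eta_\mu\le\mathrm{poly}\cdot\epsilon$ and $\epsilon\le\epsilon_j\le1$, the function $g_j$ is admissible. Theorem 1 gives

$$|J_{j+1}-J|\le\frac{\Delta+\epsilon}{100}+\frac{g_j}{50}+\frac{\eta_\mu}2\le\frac\Delta4+\frac{\epsilon_j}2+\eta_\mu,$$

which proves (13).

Initially $\mu\le m+1$, and $\mu$ is doubled only when $\mu<m$. So $\mu\le2m$ throughout, and there are at most $\iota^2$ calls. The policy in line 4 has gap at most $3(\epsilon+\eta_\mu)$. By (14) and Theorem 1(a),

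$$R(T)\lesssim\max_{1\le\mu\le2m}\big(W_\mu+K\Psi_\mu/W_\mu\big).\tag{15}$$

— *A guess that is too small does no harm.*

For $\mu\le2m$ we have $\Gamma(\mu)\le3\Gamma(m)$, so $W_\mu=O(W_m)$. If $\mu D\ge S$, then $\Gamma(\mu)=SD$ and $K\Psi_\mu/W_\mu\le W_\mu$.

If $\mu D<S$, then $\Psi_\mu=L^2G+\lambda^2SL$ with $G^2=\min\{\mu^2mD^4,\mu SD^3\}$. There are two cases. If $\Gamma(\mu)=\sqrt{\mu SD^3}$, then $G^2\le\Gamma(\mu)^2$. If $\Gamma(\mu)=\mu^{3/2}D^2$, then

$$G^2/\Gamma(\mu)=\min\{\sqrt\mu\,mD^2,\ SD/\sqrt\mu\}.$$

This minimum is at most $\sqrt2m^{3/2}D^2$ and at most $SD$. It is also at most the geometric mean of its two entries, which is $\sqrt{mSD^3}$.

In both cases $G^2\le3\Gamma(\mu)\Gamma(m)$. Hence $K\Psi_\mu=O(W_\mu W_m)$, and (15) gives

$$R(T)\lesssim W_m\le\sqrt{LT\,\Gamma(m)}+\lambda\sqrt{ST}.$$

For large $C_0$, the failure probabilities sum to at most $\delta$. ∎

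### A.3 Proof of Theorem 3

We give one construction for each term and use whichever gives the larger bound. Notation introduced here is local to this proof.

— *The term $\sqrt{LT\,\Gamma(m)}$.*

Suppose first that $D\ge4$. The team has $r=\lfloor D/2\rfloor$ *navigators*, one *default* agent, and $D-r-1\ge D/4$ *candidates*. Navigators have control cost $\lambda$. Switching to a candidate from a different non-navigator costs $\lambda$. All other control and switching costs are zero. Put

$$B=\min\{\lfloor S/8\rfloor,\ r\lfloor m/16\rfloor\},\qquad M=2\min\{\lfloor m/4\rfloor,\ \lfloor S/(8B)\rfloor\}.$$

An episode starts at the root of a tree with $B$ leaves, at most $r$ children per node, and level sizes $\lceil B/r^j\rceil$. The tree has depth $h\le\log_2m$ and at most $1+4B/r\le1+m/4$ internal nodes. Navigator $j$ plays action $j$, which leads to child $j$, or to the first child if there is no such child. The other agents play action $r+1$, which costs $\lambda$ and leads to the first child.

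Each leaf leads uniformly to one of its own $M$ *contexts*. At a context, one action leads to an absorbing state of cost $0$ and another to an absorbing state of cost $1$. Then $L_0=L-h-2\ge L/2$ steps remain. All other environment costs are zero, and the agents agree at leaves and absorbing states. This uses at most $S$ states; pad with unreachable uncontested ones.

An *arm* $\alpha$ consists of a leaf and a candidate. An episode *commits* to $\alpha$ if it selects that candidate at that leaf. Using a candidate at a context without having committed to it is a *stray* sample. A stray sample entails an extra cost $\lambda$, paid either for a navigator at the leaf or for the switch.

For $D\le3$, take $r=2$ and no control or switching costs. Agents 1 and 2 both navigate, agent 1 is also the default, and agent 2 is also the only candidate. A third agent copies agent 1. Reaching a leaf counts as committing to it, and there are no stray samples.

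In both cases the number $N_0$ of arms satisfies $N_0\ge2$ and $N_0\sqrt M=\Theta(\Gamma(m))$. Put

$$n=\lfloor3K/(2N_0)\rfloor,\qquad\eta^2=\sqrt M/(40n).$$

In the *null* team, every agent chooses the bad action with probability $1/2$ at every context. In the *alternative* $(\alpha,\varsigma)$, the candidate of $\alpha$ instead chooses it with probability $1/2+\eta\varsigma_j$ at context $j$ of the leaf of $\alpha$. The signs $\varsigma_j$ come in $M/2$ opposite pairs with independent uniform orientations, and $\alpha$ is uniform. Our distribution gives the null probability $1/2$. Every team has at most $1+m/4+M\le m$ contested states.

Let $K_\alpha$ count the commitments to $\alpha$, and let $K'$ count the stray samples. Under the null, $\mathbb E_0R(T)\ge\lambda\mathbb E_0K'$. Under $(\alpha,\varsigma)$, committing to $\alpha$ and switching to the default when $\varsigma_j=1$ saves $\eta L_0/2$ relative to the null optimum. Other episodes save nothing, because $\eta L_0\le\lambda$ for large $K$. Hence

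$$\mathbb E_{\alpha,\varsigma}R(T)\ge(\eta L/4)\,\mathbb E_{\alpha,\varsigma}(K-K_\alpha).\tag{16}$$

We may assume $\mathbb E_0R(T)\le\sqrt{LT\,\Gamma(m)}$, since otherwise we are done. Then $\Pr_0(K'>K^{3/4})\le0.01$ by the assumption on $K$. Define

$$\mathcal E_\alpha=\{K_\alpha\le n,\ K'\le K^{3/4}\}.$$

Since $\sum_\alpha K_\alpha\le K$, the average of $\Pr_0(\mathcal E_\alpha)$ over $\alpha$ is at least $1/3-0.01$.

Fix $\alpha$. Generate in advance one list of (context, candidate's action) draws for the commitments to $\alpha$. Generate also $M$ lists of actions for stray samples of $\alpha$, one per context. The event $\mathcal E_\alpha$ is determined by the first $n$ entries of the first list, the first $\lfloor K^{3/4}\rfloor$ entries of the others, and randomness whose law is the same under the null and the alternative.

For each $\varsigma$, the stray entries have Kullback–Leibler divergence $O(MK^{3/4}\eta^2)$ from the null. By Pinsker's inequality, replacing them with null entries changes probabilities by at most $0.01$. For the first list, the $\chi^2$-divergence of the mixture over $\varsigma$ from the null satisfies

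$$1+\chi^2=\mathbb E_{\varsigma,\varsigma'}\Big(1+\frac{4\eta^2\langle\varsigma,\varsigma'\rangle}M\Big)^n\le\exp\Big(\frac{16n^2\eta^4}M\Big)=e^{0.01}.$$

The total variation distance is therefore at most $0.051$. So $\mathcal E_\alpha$ has probability at least $1/4$ under a random alternative. As $n\le3K/4$, (16) gives regret $\Omega(\eta LK)=\Omega(\sqrt{LT\,\Gamma(m)})$.

— *The term $\lambda\sqrt{ST}$.*

Use states $\mathsf h,\mathsf h',\mathsf o$ and $S-3$ contexts. The initial state $\mathsf h$ leads to a uniform context $j$. There all agents use the same policy, which leads to $\mathsf h'$ with probability $p_j=1/2+\eta\varsigma_j$ and to $\mathsf o$ otherwise. The signs are now independent and uniform. Both $\mathsf h'$ and $\mathsf o$ lead back to $\mathsf h$.

At $\mathsf h$ and $\mathsf h'$, the action of agent 2 costs $0$ and the action of the others costs $1$. These are the only contested states. Agent 2 has control cost $\lambda/3$, and switching to it costs $\lambda/2$. There are no other costs.

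At $\mathsf h$ and $\mathsf h'$, any agent other than 2 has Bellman gap at least $1/6$. Consider a cycle that returns to $\mathsf h$ within the episode. Arriving with agent 2 in control saves $\lambda/2$ at $\mathsf h'$ and $\lambda/6$ at $\mathsf o$. At context $j$, the cost of keeping agent 2 minus the cost of releasing it is thus

$$\frac\lambda3-p_j\frac\lambda2-(1-p_j)\frac\lambda6=-\frac{\lambda\eta\varsigma_j}3.$$

Regret is the expected sum of Bellman gaps. So each such cycle contributes at least $\lambda\eta/3$ times the fraction of contexts at which $\pi_t^k(j,2)$ makes the wrong choice. There are at least $T/4$ such cycles.

Flipping one sign changes the law of all observations by Kullback–Leibler divergence $O(\eta^2T/S)$. Take $\eta$ to be a small constant times $\sqrt{S/T}$. By Pinsker's inequality, each choice is wrong with probability at least $1/4$. The regret is $\Omega(\lambda\eta T)=\Omega(\lambda\sqrt{ST})$. ∎

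## B Useful lemmas

**Lemma 5.** *Let $P,P'$ be distributions at Hellinger distance $H$.*

*(a) If $F\ge0$, then $P'F\le2PF+2\|F\|_\infty H^2$.*

*(b) For every $F$, $|PF-P'F|\le H\sqrt{2PF^2+2P'F^2}$.*

*(c) For two families of outcome laws $(P_i)$ and $(P'_i)$, the trajectory laws of any policy have squared distance at most $L\,\mathbb E^\pi_P\sum_tH^2(P_{i_t},P'_{i_t})$.*

*Proof.* For (a), use $p'\le2p+2(\sqrt{p'}-\sqrt p)^2$. For (b), factor $p-p'$ as a difference of squares and apply Cauchy–Schwarz. For (c), consider the laws that use $P$ for the first $t$ steps and $P'$ afterwards. Consecutive ones have squared distance $\mathbb E_P^\pi H^2(P_{i_t},P'_{i_t})$. Apply the triangle inequality and Cauchy–Schwarz. ∎

**Lemma 6.** *W.h.p. the warm-up has regret at most $\sqrt K$ and, if it ends, every marked state other than $s_1$ is contested, and every policy satisfies*

$$H_\pi^2+\sum_i\hat q^\pi(i)H^2(P_i,\hat P_i)\le\mathrm{poly}\cdot\epsilon\,(\Delta(\pi)+\epsilon).$$

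*Here $H_\pi$ is the distance between the true and simulated trajectory laws.*

*Proof.* By the method of types, the empirical law of $n$ outcomes has Kullback–Leibler divergence above $a$ from the truth with probability at most $(n+1)^{2S}e^{-na}$. This divergence dominates $H^2$. So w.h.p. $H^2(P_i,\bar P_i^k)\le S\iota/n_k(i)$ for all $i,k$. In particular, the balls at an uncontested state intersect.

Let $z_k(\pi)=\mathbb E^\pi\sum_t1/n_k(i_t)$. By Lemma 5(c), the trajectory laws under $P$ and $\bar P^k$ have squared distance at most $LS\iota\min\{z_k,\bar z_k\}$. Parts (a) and (b) give

$$z_k\le\Lambda_0\bar z_k,\qquad\bar z_k\le\Lambda_0z_k,\qquad|J-\bar J_k|\le\sqrt{\Lambda_0\bar z_k}\le\beta\bar z_k+\Lambda_0/\beta.$$

By the choice of $\pi^k$, every $\pi$ satisfies

$$\Delta(\pi^k)+\beta\bar z_k(\pi)\le\Delta(\pi)+3\beta\bar z_k(\pi^k)+2\Lambda_0/\beta.\tag{17}$$

Before the warm-up ends, taking $\pi$ optimal gives $\Delta(\pi^k)\le5\Lambda_0^2\beta z_k(\pi^k)$. Each pair contributes at most $L(1+\ln K)$ to the realized sum $\sum_{k,t}1/n_k(i_t)$. The multiplicative Chernoff bound for adapted variables in $[0,L]$ then gives $\sum_kz_k(\pi^k)\le2SDL\iota$ w.h.p. This proves the regret bound.

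When the warm-up ends, (17) gives $\bar z_k(\pi)\le\Delta(\pi)/\beta+5\Lambda_0/\beta^2$. Also $H^2(P_i,\hat P_i)\le4S\iota/n_k(i)$. Hence

$$\mathbb E^\pi\sum_tH^2(P_{i_t},\hat P_{i_t})\le\mathrm{poly}\cdot\epsilon\,(\Delta(\pi)+\epsilon).$$

Lemma 5(c) bounds $H_\pi^2$, and Lemma 5(a) transfers this expectation to the simulator. ∎

The remaining lemmas assume the conclusions of Lemma 6.

**Lemma 7.** *For every policy, $|J-\hat J|\le\Delta/100+\mathrm{poly}\cdot\epsilon$ and $|J-\tilde J|\le(\Delta+\epsilon)/100$.*

*Proof.* The first claim follows from $|J-\hat J|\le6LH_\pi$ and Lemma 6. For the second, put $\Theta=\sum_t\theta_t(i_t)$ and

$$G=\sum_t\big[c_c(d_t)+c_x(d_t,d_{t-1})+\hat P_{i_t}f_{t,d_t}-V_{L-t+1}(s_t,d_{t-1})\big].$$

Each summand lies in $[0,3L]$. Telescoping gives

$$J=V_L(s_1,d_0)+\mathbb E^\pi(G+\Theta),\qquad\tilde J=V_L(s_1,d_0)+\hat{\mathbb E}^\pi(G+\Theta).$$

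By the first claim, $\hat{\mathbb E}^\pi G=\hat J(\pi)-\min\hat J\le\mathrm{poly}\cdot(\Delta+\epsilon)$. Moreover, $G^2\le3L^2G$ and $\Theta^2\le36L^3\sum_tH^2(P_{i_t},\hat P_{i_t})$. So $(G+\Theta)^2$ has expectation at most $\mathrm{poly}\cdot(\Delta+\epsilon)$ in the simulator. By Lemma 5(a), the same holds in the true model. Lemma 5(b) now gives $|J-\tilde J|\le\mathrm{poly}\cdot\sqrt\epsilon\,(\Delta+\epsilon)$. ∎

**Lemma 8.** *We have $|f_{t,d}-f_{t,d_0}|\le\lambda$, $\|\Phi_d\|\le5L$ and $\hat P_i\|\Phi_d-\hat P_i\Phi_d\|^2\le16\sigma_i^2$. For every policy,*

$$\sum_i\hat q^\pi(i)\sigma_i^2\lesssim L^2,\qquad\sum_b\hat q^\pi(b)v_b\lesssim L^2.$$

*Proof.* Induction gives $0\le V_{n+1}-V_n\le3$. The previous agent affects only the first switching cost, so $|V_n(s,d)-V_n(s,d')|\le\lambda\le1$. At scale $2^j$ there are at most $L/2^j$ increments, each in $[0,3\cdot2^j]$. Thus $\|\Phi_d\|^2\le1+18L^2$ and $\|\Phi_d-\Phi_{d_0}\|^2\le8L$. The first three claims follow.

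Extend $\pi$ arbitrarily to $2L$ simulated steps, and write $U_n=V_n(\cdot,d_0)$. For $n\ge1$ and $i=(s,d)$,

$$U_n(s)\le3+\hat P_iV_{n-1}(\cdot,d)\le4+\hat P_iU_n.$$

So the drifts $\hat P_{i_t}U_n-U_n(s_t)$ are at least $-4$. Their expected sum telescopes to at most $3L$. The expected sum of their absolute values is therefore at most $19L$.

Let $\varphi=U_{n'}-U_n$ be an increment with values in $[0,a]$, where $a=3\cdot2^j\le3L$. Then

$$\operatorname{Var}_{\hat P_{i_t}}\varphi\le\hat P_{i_t}\varphi^2-\varphi(s_t)^2+2a\,|\hat P_{i_t}\varphi-\varphi(s_t)|.$$

The expected sum over $t\le2L$ is at most $a^2+76aL\le79aL$. Each scale thus contributes $O(L^2)$, and $\hat{\mathbb E}\sum_{t\le2L}\sigma_{i_t}^2\lesssim L^2$. This bounds both sums in the statement, because segments that start by time $L$, truncated to length $L$, occupy disjoint times up to $2L$. ∎

**Lemma 9.** *Let $g$ be admissible.*

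*(a) Suppose that $n$ has price at most $Y$, where $Y\ge\sqrt K$. One can specify a list of episodes, with total $g$-value at most $17Y$, that w.h.p. visits each usable pair $i$ at least $2n_i+\sqrt K\mathsf p^{-4}$ times.*

*(b) Let $\bar\Phi$ average $\Phi_d$ over $n\ge L$ independent outcomes, drawn from one usable pair $i$ or from usable pairs at one unmarked state $s_i$. Then $[\bar\Phi-\mathbb E\bar\Phi]_\iota\lesssim\sigma_i/\sqrt n$.*

The surplus in (a) covers the extra outcomes in our $O(\iota^3)$ batches per pair.

*Proof.* (a) A basic solution of the linear program that defines the price uses at most $SD$ policies. For each usable $i$, add weight $Y/(SD)$ to a maximizer of $x^\pi(i)$. Play each policy $\lceil8Y_\pi/g(\pi)\rceil$ times. The total $g$-value is at most $16Y+8SDL\le17Y$.

By Lemmas 5(a) and 6, an episode of $\pi$ visits $i$ at least

$$\hat q^\pi(i)/2-LH_\pi^2\ge g(\pi)\big(x^\pi(i)/2-\mathrm{poly}\cdot\epsilon\big)$$

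times in expectation. The expected total is at least

$$4n_i+4Y\mathsf p^{-4}-17Y\,\mathrm{poly}\cdot\epsilon\ge4n_i+2\sqrt K\mathsf p^{-4}.$$

The episodes are independent and each contributes at most $L$ visits, so the Chernoff bound applies.

(b) Apply Lemma 6 to a policy that witnesses usability. This gives $H^2(P_i,\hat P_i)\le\mathrm{poly}\cdot\epsilon$. By Lemmas 5(a) and 8, $P_i\|\Phi_d-\hat P_i\Phi_d\|^2\le33\sigma_i^2$. Now use (5) and $L/n\le\sigma_i/\sqrt n$. ∎

**Lemma 10.** *(a) Suppose that $X$ maximizes $\sum_j\omega_j\log X_j$ over a polytope of nonnegative vectors, with positive weights and a finite maximum. Then $\sum_j\omega_jx_j/X_j\le\sum_j\omega_j$ for every $x$ in the polytope.*

*(b) Some $X\in\operatorname{conv}\{x^\pi\}$ satisfies (4).*

*Proof.* Part (a) is the first-order optimality condition. For (b), we may assume that a live state exists. By (a), some $X'$ satisfies the first inequality of (4) with $4B$ in place of $8B$.

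Write $x^\pi_{\le t}=\sum_{t'\le t}x^\pi_{t'}$. For each segment $b$ and each power of two $\xi\in[\mathsf p^{-3},L/\epsilon]$, find the least $t$, if any, at which some policy has $x_{\le t}^\pi(b)\ge\xi$. Select one such policy. Let $X''$ be the sum of the at most $B\iota$ selected vectors. Then

$$x_{\le t}^\pi(b)\le2X''_{\le t}(b)+\mathsf p^{-3}\quad\text{for all }\pi,b,t.$$

By (3),

$$x^\pi(s)=\sum_{b,h}\phi_{b,h}(s)\,x^\pi_{\le L-h}(b)\le2X''(s)+BL\mathsf p^{-3}.$$

Hence $X''(s)\ge\bar x(s)/4$ at live states. Divide $X''$ by the number of selected policies and average the result with $X'$. ∎

**Lemma 11.** *Fix a round and a type $\gamma=(\zeta,\xi,\ell)$.*

*(a) A $\xi$-feasible set over live states with $\omega=\zeta$ has at most $2(\ell-1)$ pairs outside $I_\gamma$.*

*(b) Every live state has $N_s\ge WX(s)/2$. If $s$ occurs in $I_\gamma$, then $N_s\ge Q_\gamma n_\gamma/(16\iota)$.*

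*(c) The blocks can be placed in $Q_\gamma$ bins so that each state occurs at most $\iota$ times per bin, and $\sum_{i\in I_{\gamma,j}}\nu_b(s_i)\le\iota\kappa_\gamma\zeta$ for every bin and every active $b$.*

*Proof.* (a) Take a policy that witnesses feasibility. Each pair whose state is outside $\mathcal S_\gamma$ contributes more than $8B/\ell$ to the sum in (4), so there are at most $\ell-1$ such pairs. By maximality of the family of blocks, at most $\ell-1$ pairs over $\mathcal S_\gamma$ lie outside $I_\gamma$.

(b) Unusable pairs contribute at most $D\mathsf p^{-3}$ to $X(s)$, while $X(s)\ge1/(8B\iota\mathsf p)\ge2D\mathsf p^{-3}$. Thus $N_s\ge WX(s)/2$. If $s$ occurs in $I_\gamma$, the definition of $\mathcal S_\gamma$ gives $N_s\ge D\rho\zeta\xi\ell/16$. Since $\bar x(s)\ge\xi$, (4) also gives $N_s\ge D\rho\xi/(16\iota)$. Finally, $Q_\gamma n_\gamma=D\rho\xi\max\{1,\ell\zeta\}$.

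(c) Assign the blocks independently and uniformly. Put $a=\min\{1,\ell\zeta\}\le\kappa_\gamma\zeta$. Each block has $\nu_b$-mass at most $a$, and all blocks together have mass at most $D$. So a bin has expected mass at most $D/Q_\gamma=a$. Each state occurs in at most $D\le Q_\gamma$ blocks, so its expected multiplicity in a bin is at most one.

By the Chernoff bound, each required inequality fails with probability at most $2^{-\iota}$. There are at most $Q_\gamma(B+S)\le2DS^2$ of them, so some assignment satisfies them all. ∎
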